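\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\h{\hfill\square}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{center}
{\bf POLYHEDRAL REPLACEMENT OF UNBOUNDED DYNAMICS IN THE SMALLEST INTERSECTING BALL PROBLEM: SHARP BOUNDS IN FIXED DIMENSION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Nam, Villalobos, and An introduced the smallest intersecting ball problem generated by an unbounded dynamic, and made their subgradient method explicit for polyhedral dynamics. We ask how many linear inequalities are needed to replace a closed convex dynamic in $\R^n$ that contains the unit ball. The optimal radius must be kept within relative error $\ve\le 1/64$ on every instance whose distances are at most $\kappa\geq 32$ times that radius. For fixed $n\geq 3$, the worst case has order $\kappa^{(n-2)/2}\ve^{-(n-1)/2}$, a factor $\sqrt\kappa$ below Dudley's bound. For $n=2$ it has order $\ve^{-1/2}\log\kappa$. For a single dynamic, $n\geq 3$, and $\kappa=2^k$, the number is at most of order $(\kappa/\ve)^{(n-2)/2}(b_k+a_k/\sqrt\ve)$, where $\{b_k\}$ is bounded and $\{a_k\}$ is square summable. One can take $b_k\to0$ if the asymptotic cone is polyhedral. Conversely, every such pair of sequences gives a lower bound for some dynamic, and if $b_k\to 0$ its asymptotic cone can be a single ray.

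\medskip
\noindent{\bf Key words.} Minimal time functions, unbounded dynamics, asymptotic cone, polyhedral approximation, the smallest intersecting ball problem.}

\section{Introduction and Preliminaries}

In 1857 Sylvester \cite{syl} asked for the least circle containing given points of the plane. In the smallest intersecting ball problem the points become sets, the center is constrained, and the disk becomes a convex set $F$ called the \emph{dynamic}. Nam, Villalobos, and An \cite{nva} allowed $F$ to be unbounded. They described the zeros and the subgradients of the minimal time function
\begin{equation*}
\T^F_Q(x)=\inf\{t\geq 0:(x+tF)\cap Q\neq\emptyset\}
\end{equation*}
by means of the asymptotic cone $F_\infty$, and derived a subgradient method. Their convex analysis was extended in \cite{cmnw}. The explicit formulas for the method \cite[Proposition 5.1 and Corollary 5.1]{nva} concern polyhedra
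\begin{equation}\label{poly}
P=\{z:\la y^j,z\ra\leq 1\mbox{ for }j=1,\ldots,q\}.
\end{equation}
We call $q$ the \emph{size} of $P$. The purpose of this paper is to determine how far these formulas reach, that is, how large a polyhedron must be in order to stand in for a given unbounded dynamic.

The method of \cite{nva} works in $\R^n$ with $0\in\mbox{int}\,F$. After rescaling, this is our standing assumption:
\begin{center}
\emph{$n\geq 2$, and a dynamic is a closed convex set $F\subseteq\R^n$\\ that contains the closed Euclidean unit ball $\B$.}
\end{center}
Then $F_\infty=\bigcap_{t>0}tF$, and the Minkowski function $\rho_F(u)=\inf\{t\geq0:u\in tF\}$ is sublinear and continuous. For compact $Q$ one has $\T^F_Q(x)=\min_{\omega\in Q}\rho_F(\omega-x)$; see \cite[Proposition 3.3]{nva}. If $Y$ is bounded and $G=\{z:\la y,z\ra\leq 1\mbox{ for all }y\in Y\}$, the definitions give
\begin{equation}\label{polar}
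\rho_G(u)=\max\{0,\sup_{y\in Y}\la y,u\ra\},\qquad G_\infty=\{z:\la y,z\ra\leq 0\mbox{ for all }y\in Y\}.
\end{equation}

An \emph{instance} consists of a constraint set $\Omega$ and finitely many targets $\Omega_i$, all nonempty and compact. Its \emph{optimal radius} is
\begin{equation*}
V_F=\min_{x\in\Omega}\max_i\T^F_{\Omega_i}(x).
\end{equation*}
The instance is \emph{$\kappa$-conditioned} if $\|\omega-x\|\leq\kappa V_F$ for all $x\in\Omega$ and $\omega\in\bigcup_i\Omega_i$. Such an instance involves only the part of $F$ that lies in $\kappa\B$.

\begin{definition} A polyhedron {\rm(\ref{poly})} is $(\kappa,\ve)$-accurate for $F$ if $(1-\ve)V_F\leq V_P\leq V_F$ for every $\kappa$-conditioned instance. The least size of such a polyhedron is denoted by $q_F(\kappa,\ve)$.
\end{definition}

The theorem of Dudley \cite{dud}, applied to $F\cap\kappa\B$, gives $q_F(\kappa,\ve)=O((\kappa/\ve)^{(n-1)/2})$; see also Bronshtein and Ivanov \cite{bi}. The volume-sensitive bound of Arya and Mount \cite{am}, applied to the same set, has the same order when $F_\infty$ has interior points. Relative approximation of a bounded body about its centroid is treated by Nasz\'odi, Nazarov, and Ryabogin \cite{nnr}. Closest to our question is the work of Barvinok \cite{bar}, who allows an arbitrary center. If $-K\subseteq\mu K$, he approximates $K$ within a factor $1+\ve$ using $(\mu/\ve)^{n/2}$ vertices, up to logarithms and a factor exponential in $n$. For unbounded sets, Ney and Robinson \cite{nr} characterized approximability by polyhedra in the Hausdorff distance. Weaker notions are studied by D\"orfler \cite{dor} and by D\"orfler and L\"ohne \cite{dl}. We are not aware of an earlier determination of the sharp dependence on $\kappa$ or $\mu$.

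We prove that, for fixed $n$, $\kappa\geq32$, and $0<\ve\leq1/64$, the largest value of $q_F(\kappa,\ve)$ has the order of
\begin{equation*}
\Phi(\kappa,\ve)=\begin{cases}\kappa^{(n-2)/2}\,\ve^{-(n-1)/2}&\mbox{if }n\geq3,\\ \ve^{-1/2}\log\kappa&\mbox{if }n=2.\end{cases}
\end{equation*}
For $n\geq3$ this follows from a finer result on the growth of $q_F$ for one dynamic:
\begin{equation}\label{law}
q_F(2^k,\ve)\leq C\Big(\frac{2^k}{\ve}\Big)^{(n-2)/2}\Big(b_k+\frac{a_k}{\sqrt\ve}\Big),\quad\mbox{where }\sum_k a_k^2\leq1\mbox{ and }b_k\leq1.
\end{equation}
The sequences depend on $F$ but not on $\ve$, and one can take $b_k\to0$ if $F_\infty$ is polyhedral. Nothing more can be required of them. For any such sequences we construct a dynamic that satisfies the reverse inequality, with another constant, and whose asymptotic cone is a ray if $b_k\to0$. Thus even the simplest nonzero asymptotic cone guarantees only an arbitrarily slow gain. The bounds also yield the sharp dependence on $\mu$ in Barvinok's problem in fixed dimension.

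Section 2 reduces the question to covering and packing problems on the boundary of $F$. Section 3 contains the upper bounds and Section 4 the constructions. The consequences for the smallest intersecting ball problem are drawn in Section 5.

From now on $d=n-2$, $\kappa\geq32$, $0<\ve\leq1/64$, and $k\geq5$ is an integer. The letters $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line. Two nonnegative sequences $\{a_k\}_{k\geq5}$ and $\{b_k\}_{k\geq5}$ are called \emph{admissible} if $\sum_k a_k^2\leq1$ and $b_k\leq1$ for all $k$.

\section{Contact Pairs and Test Sets}

In this section we give one criterion for upper bounds on $q_F$ and one for lower bounds.

\begin{definition} A pair $(x,y)$ is a contact pair of $F$ if $x\in F$, $\la y,x\ra=1$, and $\la y,z\ra\leq1$ for all $z\in F$. A set of contact pairs is an $\ve$-cluster if $\la y',x\ra\geq1-\ve$ for all of its members $(x,y)$ and $(x',y')$.
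\end{definition}

Since $\B\subseteq F$, every contact pair satisfies $\|y\|\leq1\leq\|x\|$. By the supporting hyperplane theorem, every $x$ with $\rho_F(x)=1$ occurs in a contact pair.

\begin{proposition}\label{cover} Suppose that $N$ $\ve$-clusters cover the contact pairs with $\|x\|\leq\kappa$. Then there is a polyhedron $P$ of size at most $N$ such that
\begin{equation}\label{gauge}
\rho_P\leq\rho_F,\qquad \rho_P(u)\geq(1-\ve)\rho_F(u)\ \mbox{ whenever }\|u\|\leq\kappa\rho_F(u).
\end{equation}
This polyhedron is $(\kappa,\ve)$-accurate for $F$.
\end{proposition}
\noindent{\bf Proof. }Choose a pair $(x^j,y^j)$ in each nonempty cluster and define $P$ by (\ref{poly}). Then $F\subseteq P$, so $\rho_P\leq\rho_F$. Let $0<\|u\|\leq\kappa\rho_F(u)$. The point $x=u/\rho_F(u)$ occurs in a contact pair and $\|x\|\leq\kappa$. Hence $\la y^j,x\ra\geq1-\ve$ for some $j$, which proves (\ref{gauge}).

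Consider a $\kappa$-conditioned instance. Clearly $V_P\leq V_F$. Given $x\in\Omega$, choose $i$ with $\T^F_{\Omega_i}(x)\geq V_F$. Every $\omega\in\Omega_i$ satisfies $\|\omega-x\|\leq\kappa V_F\leq\kappa\rho_F(\omega-x)$. By (\ref{gauge}), $\T^P_{\Omega_i}(x)\geq(1-\ve)V_F$. Therefore $V_P\geq(1-\ve)V_F$. $\h$

\begin{definition} A finite set $S$ is a $(\kappa,\ve)$-test set for $F$ if $\rho_F(x)=1$ and $\|x\|\leq\kappa/2$ for all $x\in S$, and $\rho_F(x+x')\leq2-4\ve$ for all distinct $x,x'\in S$.
\end{definition}

\begin{proposition}\label{test} If $S$ is a $(\kappa,\ve)$-test set for $F$, then $q_F(\kappa,\ve)\geq|S|$.
\end{proposition}
\noindent{\bf Proof. }Let $P$ in (\ref{poly}) be $(\kappa,\ve)$-accurate, and take $\Omega=\{0\}$. For $x\in S$, the instance with the one target $\{x\}$ is $\kappa$-conditioned and has $V_F=1$. So $\la y^j,x\ra\geq1-\ve$ for some $j$.

Suppose the same $j$ serves two distinct points $x,x'\in S$. The point $u=(x+x')/(2-4\ve)$ satisfies $\rho_F(u)\leq1$ and $\|u\|\leq\kappa$. The instance with targets $\{x\}$ and $\{u\}$ is then $\kappa$-conditioned with $V_F=1$. However, $V_P\geq\la y^j,u\ra\geq(2-2\ve)/(2-4\ve)>1$, a contradiction. $\h$\vspace*{0.05in}

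Only singletons were used in this proof. Our bounds therefore remain true if instances are required to consist of convex sets, as in \cite[Section 5]{nva}.

\section{Upper Bounds for Unbounded Dynamics}

In this section we cover the contact pairs by clusters. The basic device is to put a grid on the sum of a point and its normal. It comes from \cite{dud,bi}, and is also Minty's parametrization of a monotone set \cite{min}. We apply it after projective changes of both variables, which separate the direction of escape to infinity from the other directions.

Given a contact pair $(x,y)$, choose $i$ with $|x_i|$ largest, and then $j\neq i$ with $|y_j|$ largest among the remaining coordinates. There are at most $4n^2$ possibilities for $i$, $j$, and the signs of $x_i$ and $y_j$. We treat them separately. After a signed permutation of the coordinates, we may thus restrict attention to pairs with
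\begin{equation*}
x_1=\max_l|x_l|,\qquad y_2=\max_{l\geq2}|y_l|.
\end{equation*}
Let $r$ be the integer power of $2$ with $r\leq x_1<2r$. Since $\|x\|\geq1$, we have $r>1/(2\sqrt n)$. Call the pair \emph{radial} if $y_2<1/r$, and \emph{grazing} otherwise. For a grazing pair, let $s$ be the integer power of $2$ with $s\leq y_2<2s$. Then $1/r\leq s\leq1$, and we call $(r,s)$ the \emph{type} of the pair. When two pairs are compared, the quantities of the second carry a prime.

\begin{lemma}\label{radial} The radial pairs with a given $r$ can be covered by at most $C\ve^{-(n-1)/2}$ $\ve$-clusters.
\end{lemma}
\noindent{\bf Proof. }The vectors $u=(x_2,\ldots,x_n)/x_1$ and $v=r(y_2,\ldots,y_n)$ lie in $[-1,1]^{n-1}$. For two such pairs,
\begin{equation*}
\frac{1-\la y',x\ra}{x_1}+\frac{1-\la y,x'\ra}{x_1'}=\Big\la y-y',\frac{x}{x_1}-\frac{x'}{x_1'}\Big\ra=\frac{\la u-u',v-v'\ra}{r}.
\end{equation*}
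Both terms on the left are nonnegative, and $x_1<2r$. Hence
\begin{equation*}
1-\la y',x\ra\leq2\la u-u',v-v'\ra\leq\tfrac12\|(u+v)-(u'+v')\|^2.
\end{equation*}
Divide $[-2,2]^{n-1}$ into cubes of diameter at most $\sqrt\ve$, and group the pairs according to the cube that contains $u+v$. $\h$\vspace*{0.05in}

For a grazing pair define
\begin{equation*}
\tau=\frac1{x_1},\qquad\sigma=\frac1{y_2},\qquad\xi=\frac{(x_3,\ldots,x_n)}{x_1},\qquad\eta=\frac{(y_3,\ldots,y_n)}{y_2}.
\end{equation*}
Then $\xi,\eta\in[-1,1]^d$. If $n=2$, the terms containing $\xi$ and $\eta$ are absent.

\begin{lemma}\label{ident} Any two grazing pairs satisfy
\begin{equation}\label{mono}
(\tau-\tau')(\sigma-\sigma')\leq\la\xi-\xi',\eta-\eta'\ra.
\end{equation}
If both have type $(r,s)$, then for every $\lambda>0$,
\begin{equation}\label{same}
1-\la y',x\ra\leq4rs\la\xi-\xi',\eta-\eta'\ra+\lambda(v-v')^2,\quad\mbox{where }v=r\tau-\frac{s\sigma}{\lambda}.
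\end{equation}
\end{lemma}
\noindent{\bf Proof. }We have
\begin{equation*}
\frac{1-\la y',x\ra}{x_1y_2'}=\tau\sigma'-\frac{y_1'}{y_2'}-\frac{x_2}{x_1}-\la\xi,\eta'\ra.
\end{equation*}
This expression is nonnegative, and it vanishes when the two pairs coincide. Add the expression with the pairs interchanged and subtract the two vanishing ones. The result is
\begin{equation*}
\frac{1-\la y',x\ra}{x_1y_2'}+\frac{1-\la y,x'\ra}{x_1'y_2}=\la\xi-\xi',\eta-\eta'\ra-(\tau-\tau')(\sigma-\sigma'),
\end{equation*}
which gives (\ref{mono}). For pairs of type $(r,s)$ we have $x_1y_2'<4rs$, so $1-\la y',x\ra$ is at most $4rs$ times the right side. Now use $-4ab\leq\lambda(a-b/\lambda)^2$ with $a=r(\tau-\tau')$ and $b=s(\sigma-\sigma')$. $\h$\vspace*{0.05in}

The next lemma is the source of the square summable sequence in (\ref{law}). By (\ref{mono}), $\sigma$ is almost monotone in $x_1$ when $\xi+\eta$ is almost fixed. Its oscillations at the different scales $r$ must therefore share a bounded total.

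\begin{lemma}\label{key} Let $n\geq3$. Fix $s$, a symmetric positive definite $d\times d$ matrix $A$, and a cube $U\subseteq\R^d$ of side $L$. Let $E$ be a set of grazing pairs with this value of $s$, each of which satisfies
\begin{equation*}
w:=A\xi+A^{-1}\eta\in U\quad\mbox{and}\quad rsL^2\geq1.
\end{equation*}
Then there are numbers $\alpha_r\geq0$ with $\sum_r\alpha_r^2\leq1$ such that, for all $r$ and $\ve$, the members of $E$ of type $(r,s)$ can be covered by at most
\begin{equation*}
CL^d\Big(\frac{rs}{\ve}\Big)^{d/2}\Big(1+\frac{\alpha_r}{\sqrt\ve}\Big)
\end{equation*}
$\ve$-clusters.
\end{lemma}
\noindent{\bf Proof. }Write $t=s\sigma\in(1/2,1]$. Since $A$ is symmetric,
\begin{equation}\label{minty}
\la\xi-\xi',\eta-\eta'\ra=\la A(\xi-\xi'),A^{-1}(\eta-\eta')\ra\leq\tfrac14\|w-w'\|^2.
\end{equation}
If two members of $E$ satisfy $x_1'\leq x_1/2$, then $\tau'-\tau\geq1/(2x_1')$. In that case (\ref{mono}) and (\ref{minty}) give
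\begin{equation}\label{order}
t'-t\leq\tfrac12sx_1'\|w-w'\|^2.
\end{equation}
For $R>0$ and $z\in U$ define
\begin{equation*}
f_R(z)=\sup\Big(\{\tfrac12\}\cup\{t'-sx_1'\|w'-z\|^2:(x',y')\in E,\ x_1'\leq R\}\Big).
\end{equation*}
These functions are lower semicontinuous, take values in $[1/2,1]$, and are nondecreasing in $R$. Put $g_r=f_{2r}-f_{r/2}\geq0$. The sum of $g_r$ over the powers of $2$ splits into two telescoping sums, so it is at most $1$. Let $\alpha_r^2$ be the mean value of $g_r$ on $U$. Then $\sum_r\alpha_r^2\leq1$, and $\alpha_r$ does not depend on $\ve$.

We claim that if $(x,y)\in E$ has type $(r,s)$, $z\in U$, and $rs\|w-z\|^2\leq\ve$, then
\begin{equation}\label{window}
f_{r/2}(z)-\ve\leq t\leq f_{2r}(z)+2\ve.
\end{equation}
The second inequality holds because $x_1<2r$. For the first, let $(x',y')\in E$ with $x_1'\leq r/2$. By (\ref{order}),
\begin{equation*}
t'-t\leq sx_1'\big(\|w'-z\|^2+\|w-z\|^2\big)\leq sx_1'\|w'-z\|^2+\ve.
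\end{equation*}
Since also $t>1/2$, the claim follows.

Fix $r$ such that $E$ has a member of type $(r,s)$. Divide $U$ into $N$ congruent cubes $Q$ of diameter at most $\sqrt{\ve/(2rs)}$. As $rsL^2\geq1$, we can do this with $N\leq CL^d(rs/\ve)^{d/2}$. Let $\gamma_Q$ be the mean value of $g_r$ on $Q$, and choose $z\in Q$ with $g_r(z)\leq\gamma_Q$.

Consider the members of $E$ of type $(r,s)$ with $w\in Q$. By (\ref{window}), their values of $t$ lie in an interval of length $\lambda=\gamma_Q+3\ve$. Since $r\tau\in(1/2,1]$, their values of $v=r\tau-t/\lambda$ lie in an interval of length $3/2$. Divide it into at most $C(1+\sqrt{\gamma_Q/\ve})$ intervals of length at most $\sqrt{\ve/(2\lambda)}$. By (\ref{same}) and (\ref{minty}), two of these pairs with $v$ and $v'$ in the same interval satisfy
\begin{equation*}
1-\la y',x\ra\leq rs\|w-w'\|^2+\lambda(v-v')^2\leq\ve.
\end{equation*}
So each interval gives an $\ve$-cluster. Finally, $\sum_Q\sqrt{\gamma_Q}\leq N\alpha_r$ by the Cauchy--Schwarz inequality, and the total number of clusters is at most $CN(1+\alpha_r/\sqrt\ve)$. $\h$\vspace*{0.05in}

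When $F_\infty$ is polyhedral, a suitable choice of $A$ makes the cube small for all distant pairs.

\begin{lemma}\label{flat} Let $n\geq3$, and suppose $F_\infty$ is polyhedral with $J$ nonempty faces. For every $s$ and $L>0$ there is $R$ such that the grazing pairs of types $(r,s)$, $r\geq R$, can be divided into $J$ sets, each of which satisfies the assumptions of Lemma \ref{key} for some matrix $A$ and some cube of side $L$.
\end{lemma}
\noindent{\bf Proof. }For a face $G$ of $F_\infty$, consider the affine sets
\begin{align*}
X_G&=\{(z_3,\ldots,z_n):z\in\mbox{span}\,G,\ z_1=1\},\\
Y_G&=\{(z_3,\ldots,z_n):z\in G^\perp,\ z_2=1\}.
\end{align*}
Disregard the faces for which one of them is empty. If $z\in\mbox{span}\,G$ has $z_1=0$ and $z'\in G^\perp$ has $z_2'=0$, then $\sum_{l\geq3}z_lz_l'=0$. Thus the direction spaces of $X_G$ and $Y_G$ are orthogonal.

Put $\theta=L/(4\sqrt d+4)$. We claim that, for large $r$, each pair of type $(r,s)$ admits a face $G$ with
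\begin{equation}\label{near}
\mbox{dist}(\xi,X_G)\leq\theta^2,\qquad\mbox{dist}(\eta,Y_G)\leq\theta^2.
\end{equation}
Otherwise take a sequence of exceptions with $r\to\infty$, along which $x/x_1\to e$ and $y\to\bar y$. For every $t>0$ we eventually have $tx/x_1\in F$, so $e\in F_\infty$. Moreover, $e_1=1$, $\bar y_2\geq s$, and $\la\bar y,e\ra=\lim1/x_1=0$. The functional $\bar y$ is at most $1$ on $F$, and hence at most $0$ on $F_\infty$. So $G=F_\infty\cap\bar y^\perp$ is a face that contains $e$. The limit of $(\xi,\eta)$ then belongs to $X_G\times Y_G$, a contradiction.

Choose $R\geq1/(sL^2)$ so that the claim holds for $r\geq R$, and group the pairs according to $G$. Let $H$ be the direction space of $X_G$. Let $A$ be multiplication by $\theta$ on $H$ and by $1/\theta$ on $H^\perp$. The orthogonal projection onto $H^\perp$ is constant on $X_G$, and the one onto $H$ is constant on $Y_G$. By (\ref{near}) and $\|\xi\|,\|\eta\|\leq\sqrt d$, each of $A\xi$ and $A^{-1}\eta$ lies within $(\sqrt d+1)\theta=L/4$ of a point that is the same for the whole group. Their sum therefore stays in a cube of side $L$. $\h$

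\begin{theorem}\label{upper} Let $n\geq3$ and let $F$ be a dynamic. There are admissible sequences such that, for all $k$ and $\ve$, the contact pairs with $\|x\|\leq2^k$ can be covered by at most
\begin{equation*}
C\Big(\frac{2^k}{\ve}\Big)^{d/2}\Big(b_k+\frac{a_k}{\sqrt\ve}\Big)
\end{equation*}
$\ve$-clusters. In particular, {\rm(\ref{law})} holds. If $F_\infty$ is polyhedral, the sequences can be chosen with $b_k\to0$.
\end{theorem}
\noindent{\bf Proof. }For each $s$, apply Lemma \ref{key} with $A=I$ and $U=[-2,2]^d$. The pairs of type $(r,s)$ are then covered by at most $(rs/\ve)^{d/2}(\beta_{r,s}+\alpha_{r,s}/\sqrt\ve)$ clusters, where the coefficients do not depend on $\ve$ and
\begin{equation}\label{coef}
\beta_{r,s}\leq C,\qquad\sum_r\alpha_{r,s}^2\leq C.
\end{equation}

Suppose $F_\infty$ is polyhedral, and fix $s$. For $m\geq1$, let $R_m$ be given by Lemma \ref{flat} with $L_m=2^{-m}/J$. We may assume that $R_m$ increases to infinity. Keep the above coefficients for $r<R_1$. For $R_m\leq r<R_{m+1}$, replace them by the sums of the coefficients that Lemma \ref{key} gives for the $J$ sets. On this range both $\beta_{r,s}$ and the $\ell^2$ norm of $\{\alpha_{r,s}\}_r$ are at most $CJL_m^d\leq C2^{-m}$. So (\ref{coef}) still holds, and now $\beta_{r,s}\to0$ as $r\to\infty$.

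In either case, set the coefficients equal to zero when $rs<1$. A grazing pair with $\|x\|\leq2^k$ has type $(2^{k-i},2^{-j})$ for some integers $i,j\geq0$. These pairs are therefore covered by at most $(2^k/\ve)^{d/2}(\tilde b_k+\tilde a_k/\sqrt\ve)$ clusters, where
\begin{equation*}
\tilde a_k=\sum_{i,j\geq0}2^{-(i+j)d/2}\alpha_{2^{k-i},2^{-j}},\qquad
\tilde b_k=\sum_{i,j\geq0}2^{-(i+j)d/2}\beta_{2^{k-i},2^{-j}}.
\end{equation*}
The weights are summable because $d\geq1$. By (\ref{coef}) and the triangle inequality in $\ell^2$, we get $\tilde b_k\leq C$ and $\sum_k\tilde a_k^2\leq C$. In the polyhedral case $\tilde b_k\to0$ by dominated convergence.

At most $Ck$ values of $r$ occur among the radial pairs with $\|x\|\leq2^k$. By Lemma \ref{radial}, they are accounted for by adding the square summable sequence $Ck2^{-kd/2}$ to $\tilde a_k$. It remains to sum over the at most $4n^2$ choices of coordinates and signs, and to divide both sequences by a constant. Proposition \ref{cover} then gives (\ref{law}). $\h$

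\begin{theorem}\label{plane} Let $n=2$ and let $F$ be a dynamic. The contact pairs with $\|x\|\leq2^k$ can be covered by at most $Ck/\sqrt\ve$ $\ve$-clusters.
\end{theorem}
\noindent{\bf Proof. }Lemma \ref{radial} takes care of the radial pairs. By (\ref{same}) with $\lambda=1$, the grazing pairs of one type are covered by at most $C/\sqrt\ve$ clusters. By (\ref{mono}), two types with $r<r'$ and $s<s'$ cannot both occur. So a type that occurs is determined by $r/s$, which is a power of $2$ in $[1,4^k]$. Hence at most $2k+1$ types occur. $\h$

\section{Unbounded Dynamics That Require Many Inequalities}

In this section we show that Theorems \ref{upper} and \ref{plane} cannot be improved. The building block is a piece of a round cone whose generating rays are bent slightly, by an amount governed by $a_k$ at distance about $2^k$.

\begin{lemma}\label{model} Let $n\geq3$, $a_k\geq0$, and $\sum_{k\geq5}a_k^2\leq1$. There are sets $Y\subseteq\B$ and $Z_k\subseteq2^{k-1}\B$, $k\geq5$, with the following properties.\\[1ex]
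{\rm(i)} $\max_{y\in Y}\la y,x\ra=1$ for every $x\in Z_k$.\\
{\rm(ii)} For every $\ve$, the set $Z_k$ has a finite subset $S$ with $|S|\geq c(2^k/\ve)^{d/2}(1+a_k/\sqrt\ve)$ such that $\la y,x+x'\ra\leq2-4\ve$ for all $y\in Y$ and all distinct $x,x'\in S$.\\
{\rm(iii)} Each $x\in Z_k$ is a positive multiple of a vector $(1,v,\xi)$ with $3/2\leq v\leq7$ and $\|\xi\|\leq1$. Each $y\in Y$ is a positive multiple of a vector $(-p,1,\eta)$ with $2\leq p\leq7/2$ and $\|\eta\|\leq1$, and every such $\eta$ occurs.
\end{lemma}
\noindent{\bf Proof. }Put $\ell_k=2^{4-k}$ and $I_k=[\ell_k,2\ell_k]$. These intervals cover $(0,1]$. Let $g$ be the concave $C^1$ function on $[0,1]$ with
\begin{equation*}
g(0)=2,\qquad g'(1)=4,\qquad g''=-a_k^2/\ell_k\ \mbox{ in the interior of }I_k.
\end{equation*}
Then $4\leq g'\leq5$, $2\leq g\leq7$, and $2\leq g(t)-tg'(t)\leq3$. For $\tau,t\in(0,1]$ and $\xi,\eta$ in the unit ball of $\R^d$, define
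\begin{align*}
x(\tau,\xi)&=\frac1\tau\Big(1,\ g(\tau)-\frac{\|\xi\|^2}2,\ \xi\Big),\\
y(t,\eta)&=\frac1{g'(t)}\Big(tg'(t)-g(t)-\frac{\|\eta\|^2}2,\ 1,\ \eta\Big).
\end{align*}
Let $Y$ consist of all $y(t,\eta)$, and let $Z_k$ consist of all $x(\tau,\xi)$ with $\tau\in I_k$. The bounds on $g$ give (iii), as well as $\|y(t,\eta)\|\leq1$ and $\|x(\tau,\xi)\|\leq8/\tau\leq2^{k-1}$ for $\tau\in I_k$. Direct multiplication shows that
\begin{equation*}
1-\la y(t,\eta),x(\tau,\xi)\ra=\frac{\Psi(\tau,\xi)}{\tau g'(t)},
\end{equation*}
where
\begin{equation*}
\Psi(\tau,\xi)=g(t)+g'(t)(\tau-t)-g(\tau)+\tfrac12\|\xi-\eta\|^2.
\end{equation*}
By concavity $\Psi\geq0$, with equality at $(t,\eta)$. This proves (i).

Let $x=x(\tau,\xi)$ and $x'=x(\tau',\xi')$ with $\tau,\tau'\in I_k$, and let $y=y(t,\eta)$ be arbitrary. The function $\Psi$ is quadratic for $\tau\in I_k$, and it is nonnegative at the midpoint of $(\tau,\xi)$ and $(\tau',\xi')$. Hence
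\begin{equation*}
\Psi(\tau,\xi)+\Psi(\tau',\xi')\geq\frac{a_k^2(\tau-\tau')^2}{4\ell_k}+\frac{\|\xi-\xi'\|^2}4.
\end{equation*}
Since $\tau g'(t)$ and $\tau'g'(t)$ are at most $10\ell_k$,
\begin{equation}\label{sep}
2-\la y,x+x'\ra\geq\frac1{40}\Big(\frac{a_k^2(\tau-\tau')^2}{\ell_k^2}+\frac{\|\xi-\xi'\|^2}{\ell_k}\Big).
\end{equation}
Put $\delta=\sqrt{160\ve}$. Choose $1+\lfloor a_k/\delta\rfloor$ values of $\tau$ in $I_k$, any two of which satisfy $a_k|\tau-\tau'|\geq\delta\ell_k$. Choose also a maximal set of points $\xi$ in the unit ball with mutual distances at least $\delta\sqrt{\ell_k}$. The balls of this radius about them cover the unit ball, so there are at least $(\delta\sqrt{\ell_k})^{-d}$ of them. Let $S$ consist of all the resulting points $x(\tau,\xi)$. It has the required cardinality, and the right side of (\ref{sep}) is at least $4\ve$ for any two of its points. $\h$\vspace*{0.05in}

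To obtain a ray as the asymptotic cone, we intersect thinner and thinner copies of this block. Consecutive copies are placed on opposite sides of the ray. One side can then be narrowed while the other supplies the test sets, so that no scale is lost.

\begin{theorem}\label{lower} Let $n\geq3$, and let $\{a_k\}$ and $\{b_k\}$ be admissible. There is an unbounded dynamic $F$ that has, for all $k$ and $\ve$, a $(2^k,\ve)$-test set $S$ with
\begin{equation*}
q_F(2^k,\ve)\geq|S|\geq c\Big(\frac{2^k}{\ve}\Big)^{d/2}\Big(b_k+\frac{a_k}{\sqrt\ve}\Big).
\end{equation*}
If $b_k\to0$, then $F$ can be chosen so that $F_\infty$ is a ray.
\end{theorem}
\noindent{\bf Proof. }For the first statement, take $Y$ from Lemma \ref{model} and put $F=\{z:\la y,z\ra\leq1\mbox{ for all }y\in Y\}$. This set contains $\B$, and by (iii) it contains the ray spanned by $e_1=(1,0,\ldots,0)$. By (\ref{polar}), the sets in (ii) are test sets, and Proposition \ref{test} applies.

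Now suppose $b_k\to0$. Put $k_0=0$ and $k_1=5$, and write $j_m=k_{m-1}+m-1$ for $m\geq1$. Choose the integers $k_2,k_3,\ldots$ successively so large that
\begin{equation}\label{choice}
k_m\geq j_m+5,\qquad\sup_{k\geq k_m}b_k\leq2^{-j_md/2},\qquad\sum_{k\geq k_m}a_k^2\leq2^{-j_md}.
\end{equation}
These conditions also hold for $m=1$, and $\{k_m\}$ is strictly increasing. For $i\geq5$, let $a^m_i=2^{j_md/2}a_{i+j_m}$ if $i+j_m\geq k_m$, and let $a_i^m=0$ otherwise. By (\ref{choice}), Lemma \ref{model} applies to $\{a^m_i\}_i$. Denote the resulting sets by $Y^m$ and $Z^m_i$. Define
\begin{equation*}
M_m=2^{k_{m-1}}\,\mbox{diag}\big(2^{m-1},(-1)^m,1,\ldots,1\big),
\end{equation*}
so that $\|M_m\|=2^{j_m}$ and $\|M_m^{-1}\|=2^{-k_{m-1}}\leq1$. Then
\begin{equation*}
F=\{z:\la M_l^{-1}y,z\ra\leq1\mbox{ for all }l\geq1\mbox{ and }y\in Y^l\}
\end{equation*}
is a dynamic.

Fix $k$, and let $m$ satisfy $k_m\leq k<k_{m+1}$. Every $x\in Z^m_{k-j_m}$ satisfies $\|M_mx\|\leq2^{k-1}$. We claim that
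\begin{equation}\label{cross}
\la M_l^{-1}y,M_mx\ra\leq\tfrac12\quad\mbox{for all }l\neq m\mbox{ and }y\in Y^l.
\end{equation}
If $l\geq m+2$, this follows from $\|M_l^{-1}y\|\leq2^{-k_{m+1}}\leq2^{-k}$. For the other $l$, use (iii): the left side of (\ref{cross}) is a positive multiple of
\begin{equation*}
-2^{m-l}p+(-1)^{l+m}v+\la\eta,\xi\ra.
\end{equation*}
This number is at most $-3/2+1<0$ if $l=m\pm1$, and at most $-8+7+1=0$ if $l\leq m-2$. The claim is proved.

Let $S'\subseteq Z^m_{k-j_m}$ be the set in (ii), and put $S=M_mS'$. For $y\in Y^m$ we have $\la M_m^{-1}y,M_mx\ra=\la y,x\ra$. So (\ref{polar}), (i), (ii), and (\ref{cross}) show that $S$ is a $(2^k,\ve)$-test set for $F$. By (\ref{choice}),
\begin{equation*}
|S|\geq c\Big(\frac{2^{k-j_m}}\ve\Big)^{d/2}\Big(1+\frac{2^{j_md/2}a_k}{\sqrt\ve}\Big)\geq c\Big(\frac{2^k}\ve\Big)^{d/2}\Big(b_k+\frac{a_k}{\sqrt\ve}\Big).
\end{equation*}

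It remains to find $F_\infty$. By (\ref{polar}) and (iii), it contains $e_1$. Conversely, let $(z_1,z_2,\zeta)\in F_\infty$. For every $l$ and every $\eta$ with $\|\eta\|\leq1$, there is $p\in[2,7/2]$ such that
\begin{equation*}
(-1)^lz_2+\la\eta,\zeta\ra\leq2^{1-l}pz_1.
\end{equation*}
Letting $l\to\infty$ through even and through odd values gives $|z_2|+\|\zeta\|\leq0$. The same inequality then gives $z_1\geq0$. Thus $F_\infty$ is the ray spanned by $e_1$. $\h$\vspace*{0.05in}

In the plane, one familiar dynamic is extremal for all $\kappa$ and $\ve$.

\begin{example}\label{parabola}{\rm Let $F=\{z\in\R^2:z_2\geq z_1^2/4-1\}=\{z:\|z\|\leq2+z_2\}$. Then $\B\subseteq F$, $F_\infty$ is a ray, and $\rho_F(z)=(\|z\|-z_2)/2$. The point $x(t)=(2t,t^2-1)$ satisfies $\|x(t)\|=t^2+1$ and $\rho_F(x(t))=1$. For $x=x(t)$ and $x'=x(t')$ we have $(\|x\|+\|x'\|)^2-\|x+x'\|^2=4(t-t')^2$. If $1\leq t<t'$, it follows that
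\begin{equation*}
2-\rho_F(x+x')=\frac{\|x\|+\|x'\|-\|x+x'\|}2\geq\frac{(t-t')^2}{t^2+t'^2+2}\geq\frac14\Big(1-\frac t{t'}\Big)^2.
\end{equation*}
Since $\ve\leq1/64$, we have $\exp(-8\sqrt\ve)\leq1-4\sqrt\ve$. Hence the points $x(t)$ with $t=\exp(8i\sqrt\ve)\leq\sqrt\kappa/2$, $i=0,1,\ldots$, form a $(\kappa,\ve)$-test set. It has at least $c\,\ve^{-1/2}\log\kappa$ elements.}
\end{example}

\section{Applications to the Smallest Intersecting Ball Problem}

In this section we combine the preceding bounds, and then apply them to two related questions.

\begin{theorem}\label{worst} Let $n\geq2$, $\kappa\geq32$, and $0<\ve\leq1/64$. Every dynamic $F$ admits a polyhedron of size at most $C\Phi(\kappa,\ve)$ that satisfies {\rm(\ref{gauge})}. Some unbounded dynamic has a $(\kappa,\ve)$-test set with at least $c\,\Phi(\kappa,\ve)$ elements. Consequently,
\begin{equation*}
c\,\Phi(\kappa,\ve)\leq\sup_Fq_F(\kappa,\ve)\leq C\,\Phi(\kappa,\ve).
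\end{equation*}
\end{theorem}
\noindent{\bf Proof. }For the first statement use Theorem \ref{upper} or Theorem \ref{plane} with $k=\lceil\log_2\kappa\rceil$, followed by Proposition \ref{cover}. For the second use Example \ref{parabola} if $n=2$. If $n\geq3$, put $k=\lfloor\log_2\kappa\rfloor$ and use Theorem \ref{lower} with $a_k=1$ and all other terms of both sequences equal to zero. The last statement follows from Propositions \ref{cover} and \ref{test}. $\h$

\begin{corollary} Let $n\geq3$.\\[1ex]
{\rm(i)} If $F_\infty$ is polyhedral, then $q_F(\kappa,\ve)=o(\kappa^{(n-2)/2})$ as $\kappa\to\infty$, for every fixed $\ve$.\\
{\rm(ii)} Let $\psi:[32,\infty)\to[0,1]$ tend to $0$ at infinity. There is a dynamic $F$ whose asymptotic cone is a ray and such that $q_F(\kappa,\ve)\geq c\,\psi(\kappa)(\kappa/\ve)^{(n-2)/2}$ for all $\kappa\geq32$ and $0<\ve\leq1/64$.
\end{corollary}
\noindent{\bf Proof. }The number $q_F(\kappa,\ve)$ is nondecreasing in $\kappa$. So (i) follows from Theorem \ref{upper}, in which both sequences tend to $0$. For (ii), apply Theorem \ref{lower} with $a_k=0$ and $b_k=\sup_{\kappa\geq2^k}\psi(\kappa)$. $\h$\vspace*{0.05in}

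Instead of simplifying the dynamic, one may try to compress the targets before the constraint set is known. For singleton targets the same quantity $\Phi$ appears, and the lower bound no longer refers to polyhedra. Given a nonempty finite set $W$, let $V_F(\Omega,W)$ be the optimal radius of the instance $(\Omega,W)$ whose targets are the points of $W$. Call a nonempty set $W'\subseteq W$ a \emph{$(\kappa,\ve)$-core} of $W$ if $V_F(\Omega,W')\geq(1-\ve)V_F(\Omega,W)$ whenever $(\Omega,W)$ is $\kappa$-conditioned. In (i) below we use the standard selection of extreme points in prescribed directions; compare \cite{ahv}.

\begin{theorem} Let $n\geq2$, $\kappa\geq32$, and $0<\ve\leq1/64$.\\[1ex]
{\rm(i)} For every dynamic, every $W$ has a $(\kappa,\ve)$-core with at most $C\Phi(\kappa,\ve)$ points.\\
{\rm(ii)} For some unbounded dynamic and some $W$, every $(\kappa,\ve)$-core has at least $c\,\Phi(\kappa,\ve)$ points.\\
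{\rm(iii)} For the same dynamic, suppose each $W$ is encoded by a string of $N$ bits. Suppose that the string and $\Omega$ determine a number between $(1-\ve)V_F(\Omega,W)$ and $V_F(\Omega,W)$ whenever $(\Omega,W)$ is $\kappa$-conditioned. Then $N\geq c\,\Phi(\kappa,\ve)$. This remains true if only the subsets of the set in {\rm(ii)} are encoded.
\end{theorem}
\noindent{\bf Proof. }(i) Take $P$ from Theorem \ref{worst}. Let $W'$ consist of an arbitrary point of $W$ and, for each $j$, a maximizer of $\la y^j,\cdot\ra$ on $W$. By (\ref{polar}), $V_P(\Omega,W')=V_P(\Omega,W)$. If $(\Omega,W)$ is $\kappa$-conditioned, then
\begin{equation*}
V_F(\Omega,W')\geq V_P(\Omega,W')=V_P(\Omega,W)\geq(1-\ve)V_F(\Omega,W).
\end{equation*}

(ii), (iii) Take the dynamic and the test set $S$ from Theorem \ref{worst}. Let $S'\subseteq S$ and $x\in S$. The optimal radius of $(\{-x\},S'\cup\{0\})$ is the largest of the numbers $\rho_F(x+x')$, $x'\in S'\cup\{0\}$. It equals $2$ if $x\in S'$, and lies in $[1,2-4\ve]$ otherwise. All distances are at most $\kappa$, so the instance is $\kappa$-conditioned. Since $2-4\ve<2(1-\ve)$, every core of $S\cup\{0\}$ contains $S$. For the same reason the $2^{|S|}$ sets $S'\cup\{0\}$ must receive different strings. $\h$\vspace*{0.05in}

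Truncating the dynamic gives the sharp order in Barvinok's problem for fixed $n$. The estimate of \cite{bar} is designed for large $n$, and we make no claim in that regime.

\begin{corollary} Let $n\geq2$, $\mu\geq32$, and $0<\ve\leq1/64$. If $K\subseteq\R^n$ is a compact convex set with $0\in\mbox{\rm int}\,K$ and $-K\subseteq\mu K$, then $(1-\ve)K\subseteq K'\subseteq K$ for a polytope $K'$ with at most $C\Phi(\mu,\ve)$ vertices. For some such $K$, at least $c\,\Phi(\mu,\ve)$ vertices are necessary.
\end{corollary}
\noindent{\bf Proof. }Let $F$ be the polar of $K$, so that $\rho_F$ is the support function of $K$. The symmetric body $G=F\cap(-F)$ satisfies $G\subseteq F\subseteq\mu G$. By John's theorem \cite{john}, we may assume after a linear change of variables that $\B\subseteq G\subseteq\sqrt n\,\B$. With $\kappa=\sqrt n\,\mu$, we then have $\|u\|\leq\kappa\rho_F(u)$ for all $u$. Take $P$ from Theorem \ref{worst}, and let $K'$ be the convex hull of $0$ and the vectors $y^j$. Its support function is $\rho_P$, so (\ref{gauge}) gives both inclusions.

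For the converse, take $F$ and its test set $S$ from Theorem \ref{worst} with $\kappa=\mu$. The dynamic $F'=F\cap\mu\B$ has $\rho_{F'}=\max\{\rho_F,\|\cdot\|/\mu\}$, so $S$ is also a test set for $F'$. The polar $K$ of $F'$ satisfies $\mu^{-1}\B\subseteq K\subseteq\B$, and hence $-K\subseteq\mu K$. If $(1-\ve)K\subseteq K'\subseteq K$, the vertices of $K'$ define a polyhedron (\ref{poly}) with $(1-\ve)\rho_{F'}\leq\rho_P\leq\rho_{F'}$. It is $(\mu,\ve)$-accurate for $F'$, and Proposition \ref{test} applies. $\h$

\section{Concluding Remarks}

In fixed dimension, the polyhedral formulas of \cite{nva} can serve every dynamic at a cost of order $\Phi(\kappa,\ve)$ inequalities, and this order cannot be lowered. For $n\geq3$ and a single dynamic, the coefficient of this worst-case rate is square summable over the scales $\kappa=2^k$, and can be as large as any prescribed square summable sequence of norm at most one, up to a constant. The asymptotic cone determines where the minimal time function of a compact target vanishes, but it says little about the cost: a ray is compatible with growth arbitrarily close to $\kappa^{(n-2)/2}$.

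Three questions are not settled here. We have not optimized the dependence of the constants on $n$. The lower bounds for $q_F$ count inequalities in the original variables and do not apply to descriptions with auxiliary variables. Finally, polyhedrality of $F_\infty$ is only shown to be sufficient for $b_k\to0$, and it would be of interest to describe all cones that force this property.

\end{document}
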